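# Optimal Phase Kernels for Dense Associative Memory: The Exact Capacity of the Kernel Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear phase kernels were recently proposed to raise the capacity of Modern Hopfield Networks. The existing theorem gives exponential capacity in the phase dimension $d$, but it certifies fewer than $1.07^d$ memories for every kernel and proves no gain over the linear kernel. We determine the best capacity exponent of the whole kernel family, for every atomless phase distribution on $[-1,1]$ and every inverse temperature. It is the value $\Gamma$ of an explicit convex entropy program. Below $\Gamma$, a fixed analytic kernel with two features per phase stores all memories, with basins that tolerate a constant perturbation of every coordinate. Above $\Gamma$, every kernel loses a memory, including regular kernels that have more features and are trained on the memories. For uniform phases, suitable kernels store $2.03^d$ memories and no kernel stores $2.67^d$, whereas the linear kernel fails at $1.42^d$. For a damped update with step $\eta\to0$, the optimal exponent is $\frac12\log(C/\eta)+o(1)$, with an explicit $C\approx4.32$.

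## 1 Introduction

Zhao and Tang [1] extend the Modern Hopfield Network (MHN) [2] by passing each phase coordinate through a nonlinear feature map. Their main theorem [1, Theorem 3] stores $e^{\gamma d}$ memories with independent uniform phases whenever

$$\gamma<\min\Big\{\frac{v^2}{16B^2},\frac{\beta v}{4}\Big\}.\tag{1}$$

Here $\beta$ is the inverse temperature, and $v$ and $B$ are the mean and the largest absolute value of one coordinate's contribution to the margin. Since $v\le B$, the bound never exceeds $1/16$. The certified basins have radius below $1/N$, where $N$ is the number of memories.

A lower bound of this kind cannot compare kernels. It leaves open whether any phase kernel stores more than the linear one, how to choose the kernel, and how large the gain can be.

Here we answer these questions by optimizing over the kernel. Straightening the feature curve bounds every margin by an expression that depends only on the phase potential, and is concave in it. Two features suffice to approach this bound. Kernel design thus becomes a convex problem. Its dual describes pairs of memories that defeat all kernels at once.

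The contributions are as follows.

- We find the **exact optimal exponent** of the family, with basins of constant width in every coordinate and a converse that covers trained kernels (Theorem 1).
- We prove a **capacity lift**: for uniform phases, the optimal exponent is more than twice that of the linear kernel. We also find its sharp growth under damping (Theorem 2 and Proposition 2).
- For quantized phases we **remove the independence assumption**. One kernel stores every memory set with a prescribed positive relative Hamming distance (Theorem 3).

## 2 Related Work

**Capacity with a Fixed Kernel.** Dense associative memories [3] reach exponential capacity with exponential interactions [2, 4]. For the linear kernel, Lucibello and Mézard [5] derive the retrieval threshold of a typical pattern from the random energy model [13]. They also give a union bound for all patterns, which is tight for spherical patterns. Later work treats other ensembles [6] and thermal noise [7]. These analyses keep the feature map fixed.

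**Kernel Design.** U-Hop [8] learns a linear feature map. Hu, Wu and Liu [9] relate its optimal capacity to spherical codes and obtain exponential order in the feature dimension, for normalized and optimally placed memories. Distance-based scores [10] change the energy itself. The closest work is [1], from which we take the model, the kernel conditions, and the route from margins to local contraction.

**Entropy Thresholds.** The functional $J$ below comes from sequence matching, in the work of Arratia and Waterman [11] and of Dembo, Karlin and Zeitouni [12]. Lemma 4 adapts their counting argument. Lemma 3 uses the usual separation proof of the minimax theorem (cf. [15]), and Lemma 6 uses standard random-energy estimates, as in [5, 13]. The new part is the optimization over kernels, together with its converse and its evaluation.

## 3 Method

### 3.1 Phase Kernels and Memory Patterns

Let $I=[-1,1]$. A smooth map $f:\mathbb R\to\mathbb R^m$ defines the kernel $F(\varphi)=(f(\varphi_1),\dots,f(\varphi_d))$, the potential $q=\frac12|f|^2$, and the local field $h=q'$. For $\tau>1$, call $f$ **$\tau$-admissible** if $q'''$ is bounded and

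$$0<\inf q''\le\sup q''<\infty,\qquad 0<\inf\frac{|f'|^2}{q''}\le\sup\frac{|f'|^2}{q''}<\tau.\tag{2}$$

The contraction condition of [1] is $\sup|f\cdot f''/q''|<1$. Because $q''=|f'|^2+f\cdot f''$, the family of [1] is exactly the case $m=2$, $\tau=2$. It contains the linear kernel $f(u)=(u,0)$.

The memories are $\psi_1,\dots,\psi_N\in I^d$, and $x_i=F(\psi_i)$. Unless stated otherwise, the coordinates $\psi_{ik}$ are independent with a common atomless law $P$.

### 3.2 Energy and Fixed-Point Dynamics

The energy and the attention weights are

$$E(\varphi)=\tfrac12\|F(\varphi)\|^2-\frac1\beta\log\sum_je^{\beta x_j\cdot F(\varphi)},\qquad s_j(\varphi)=\frac{e^{\beta x_j\cdot F(\varphi)}}{\sum_le^{\beta x_l\cdot F(\varphi)}}.$$

For a step $0<\eta\le2/\tau$, define $\Phi$ by $h(\Phi(\varphi))=h(\varphi)-\eta\nabla E(\varphi)$. In coordinates,

$$\Phi(\varphi)_k=h^{-1}\Big(h(\varphi_k)+\eta\sum_js_j(\varphi)\,f'(\varphi_k)\cdot\big(f(\psi_{jk})-f(\varphi_k)\big)\Big).\tag{3}$$

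At $\eta=1$ this is the update of [1]. Its fixed points are the stationary points of $E$.

We say that the memories are **stored** if the following hold on every cube $S_i=\{\varphi:\|\varphi-\psi_i\|_\infty\le r\}$:

1. The weight satisfies $s_i\ge1-e^{-cd}$.
2. The map $\Phi$ sends $S_i$ into itself and is a $\rho$-contraction in the sup norm.
3. Its fixed point in $S_i$ is within $e^{-cd}$ of $\psi_i$.

The constants $r,c>0$ and $\rho<1$ do not depend on $d$, $N$ or the memories. The first property makes the cubes disjoint for large $d$.

### 3.3 The Capacity Program

The margin of memory $i$ over memory $j$ is $\Delta_{ij}=x_i\cdot(x_i-x_j)=\sum_kY_f(\psi_{ik},\psi_{jk})$, where

$$Y_f(u,w)=\tfrac12|f(u)-f(w)|^2+q(u)-q(w).\tag{4}$$

In (1), $v=(P\otimes P)(Y_f)$ and $B=\max_{I^2}|Y_f|$. Here and below, $\pi(Y)$ denotes $\int Y\,d\pi$.

Let $\mathcal Q$ be the cone of functions on $I$ whose derivative is nondecreasing and absolutely continuous. For $q\in\mathcal Q$, define the envelope

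$$\bar Y_q(u,w)=\frac\tau2\Big(\int_u^w\sqrt{q''}\Big)^2+q(u)-q(w).\tag{5}$$

Write $H$ for relative entropy. For a probability measure $\pi$ on $I^2$ with marginals $\pi_1,\pi_2$, put

$$J(\pi)=\max\big\{\tfrac12H(\pi\,|\,P\otimes P),\ H(\pi_1\,|\,P),\ H(\pi_2\,|\,P)\big\}.$$

The capacity program is

$$\boxed{\ \Gamma_\tau=\min\big\{J(\pi):\ \pi(\bar Y_q)\le0\ \text{ for all }q\in\mathcal Q\big\}\in[0,\infty].\ }\tag{6}$$

Its objective is convex, and its constraints are linear in $\pi$.

### 3.4 Theoretical Guarantees

To cover training, allow a different map $f_k$ in each coordinate, with any number of features and with potential $q_k$. Call such a kernel **$L$-regular** if, on $\mathbb R$ and for all $k$,

$$1/L\le q_k''\le L,\qquad |q_k'(0)|\le L,\qquad |f_k'|^2\le(\tau-1/L)\,q_k''.$$

Every fixed $\tau$-admissible kernel is $L$-regular for some $L$.

**Theorem 1 (Optimal storage capacity).** Fix an atomless $P$, and fix $\tau>1$, $0<\eta\le2/\tau$ and $\beta>0$.

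**(i)** If $0<\gamma<\Gamma_\tau$, there are a real-analytic $\tau$-admissible $f:\mathbb R\to\mathbb R^2$ and $c>0$ with the following property. For all large $d$ and every $2\le N\le e^{\gamma d}$, the memories are stored with probability at least $1-e^{-cd}$.

Now let $\gamma>\Gamma_\tau$ and $N=\lceil e^{\gamma d}\rceil$.

**(ii)** For every real-analytic $\tau$-admissible $f$, with any $m$, there is $r>0$ such that, with probability tending to one, some memory has no fixed point of $\Phi$ within Euclidean distance $r\sqrt d$.

**(iii)** For every $L\ge1$ there are $r,c>0$ such that, with probability tending to one, the following holds simultaneously for all $L$-regular kernels. Some memory $i$ has $s_i(\varphi)\le e^{-c\beta d}$ whenever $\|\varphi-\psi_i\|_2\le r\sqrt d$.

Thus $\Gamma_2$ is the best possible exponent for the kernels and dynamics of [1]. To compare individual kernels, set

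$$\gamma(f)=\min\{J(\pi):\pi(Y_f)\le0\},\qquad \gamma(f,\beta)=\min_\pi\max\{J(\pi),\beta\pi(Y_f)\}.$$

**Proposition 1 (A fixed kernel).** A $\tau$-admissible $f$ satisfies the conclusion of (i) for $0<\gamma<\gamma(f,\beta)$. Moreover,

$$\gamma(f,\beta)\ge\min\Big\{\frac{v^2}{16B^2},\frac{\beta v}2\Big\},\qquad \lim_{\beta\to\infty}\gamma(f,\beta)=\gamma(f).$$

If $f$ is real-analytic, it satisfies the conclusion of (ii) for every $\gamma>\gamma(f)$ and every $\beta$.

In particular, the basins have constant width throughout the range (1).

## 4 Capacity Values

### 4.1 Uniform Phases

**Theorem 2 (Size of the optimal exponent).** Let $P$ be uniform on $I$. For every $\tau\ge2$,

$$\tfrac12\log(2.07\,\tau)\le\Gamma_\tau\le\tfrac12\log(3.54\,\tau).$$

With $Z$ a standard normal variable,

$$\lim_{\tau\to\infty}\frac{e^{2\Gamma_\tau}}{\tau}=8\,\mathbb E\frac1{3+Z^2}\approx2.16.$$

Taking $\tau=2$ gives $2.03<e^{\Gamma_2}<2.67$. Taking $\tau=2/\eta$ gives the law for damped updates.

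### 4.2 Comparison of Kernels

The S-Hop kernel of [1] is $f(u)=(\sqrt{u^2+\tanh u+1},\sqrt{u^2+1})$. It is shown there to be $2$-admissible.

**Proposition 2.** For uniform $P$, we have $0.16\le\gamma(\mathrm{linear})\le\frac12\log2$ and $\gamma(\text{S-Hop})<0.03$.

| Uniform phases, $\eta=1$, supremum over $\beta$ | Exponent per phase coordinate |
|---|---|
| Guarantee (1), any kernel | at most $0.0625$ |
| S-Hop | below $0.03$ |
| Linear kernel | between $0.16$ and $0.347$ |
| Optimum of the family, $\Gamma_2$ | between $0.71$ and $0.98$ |

Since $\Gamma_2>\log2$, the gain over the linear kernel remains when the exponent is counted per feature.

### 4.3 Correlated Quantized Memories

**Theorem 3 (Arbitrary memories over a finite alphabet).** Let $\mathcal X\subset I$ be finite, let $\delta_0>0$, and take $\tau,\eta,\beta$ as in Theorem 1. There is a real-analytic $\tau$-admissible $f:\mathbb R\to\mathbb R^2$ that, for all large $d$, stores every subset of $\mathcal X^d$ whose elements pairwise differ in at least $\delta_0d$ coordinates.

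The proof also shows that, for any finite set of distinct memories, some admissible kernel makes all margins arbitrarily large. Hence Theorem 1(iii) needs some bound such as $L$.

## 5 Discussion

The ceiling comes from unequal feature norms. In (4), a competitor placed slightly uphill in $q$ gains at first order, while its separation from the memory is of second order. Stretching the features would increase the separation. However, the update at an isolated memory has eigenvalues $1-\eta|f'|^2/q''$, so stability forces the potential to bend wherever the features are stretched.

The kernels that give our lower bounds stretch the two ends of the interval. For example, $2^d$ memories are stored by a scaled realization (Lemma 2) of the potential $q(u)=-\log(1-0.99|u|)-0.99|u|$.

S-Hop has a smaller exponent than the linear kernel in this random model. This does not contradict the experiments of [1], which measure one-step reconstruction error on images.

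## 6 Conclusion

Phase kernels can lift the capacity exponent of dense associative memory, and program (6) gives the exact size of the lift. Two fixed features per coordinate approach the optimum. Neither more features nor training within a regular class exceeds it.

### 6.1 Limitations

We have no closed form for $\Gamma_2$, and we do not claim that a single kernel attains it. The basin width depends on the kernel and the load. For non-analytic kernels, the converse is proved in the form (iii) only. We do not claim global energy descent for the constructed kernels. The ceiling concerns the family (2), and does not apply to equal-norm features or distance-based scores.

## Appendix A. Kernel Geometry: Envelope, Realization, and Duality

This part shows that $\Gamma_\tau=\sup_f\gamma(f)$. Appendix B converts this identity into statements about storage, and Appendix C evaluates it.

### A.1 Notation and Standard Facts

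The probability measures on $I^2$ form a compact space under the Wasserstein-1 distance $d_W$, which metrizes weak convergence. We use three facts from [14, §6.2].

- Relative entropy is convex and lower semicontinuous.
- For bounded $Y$, $H(\pi|\nu)\ge-\pi(Y)-\log\nu(e^{-Y})$.
- (Sanov) The empirical measure of $d$ independent samples from $\nu$ lies in a given closed set $\mathcal C$ with probability at most $\exp(-d\inf_{\mathcal C}H(\cdot|\nu)+o(d))$.

By the first fact, the minima in Section 3 are attained, and $\mathcal A_\gamma=\{\pi:J(\pi)\le\gamma\}$ is compact and convex. By the second,

$$\pi(Y)\le0\quad\Longrightarrow\quad e^{-2J(\pi)}\le\iint e^{-Y}\,dP\,dP.\tag{7}$$

The constants $c,C>0$ may change from line to line.

### A.2 The Concave Envelope

**Lemma 1.** (a) If $q=\frac12|f|^2$ satisfies $q''\ge\mu>0$ and $|f'|^2\le(\tau-\epsilon)q''$ with $\epsilon>0$, then

$$Y_f(u,w)\le\bar Y_q(u,w)-\tfrac12\epsilon\mu(u-w)^2.$$

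(b) For $q_l\in\mathcal Q$ and $\alpha_l\ge0$, we have $\bar Y_{\sum\alpha_lq_l}\ge\sum\alpha_l\bar Y_{q_l}$.

*Proof.* A chord is no longer than its arc, so $|f(u)-f(w)|^2\le(\tau-\epsilon)(\int_u^w\sqrt{q''})^2$. Also $(\int_u^w\sqrt{q''})^2\ge\mu(u-w)^2$. This proves (a).

For (b), apply the same chord inequality to the curve with velocity $(\sqrt{\alpha_lq_l''})_l$. It gives

$$\sum_l\alpha_l\Big(\int_u^w\sqrt{q_l''}\Big)^2\le\Big(\int_u^w\sqrt{\textstyle\sum_l\alpha_lq_l''}\Big)^2.$$

The remaining terms of (5) are linear in $q$. ∎

### A.3 Realization with Two Features

**Lemma 2.** For every $q_0\in\mathcal Q$, the function $\bar Y_{q_0}$ is a uniform limit on $I^2$ of functions $Y_f$, where $f:\mathbb R\to\mathbb R^2$ is real-analytic and $\tau$-admissible.

*Proof.* **Smoothing the potential.** By the Weierstrass theorem, the functions $\exp(p(t)e^{-t^2})$ with $p$ a polynomial approximate every positive continuous function uniformly on $I$. They therefore approximate $q_0''$ in $L^1(I)$.

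Let $q:\mathbb R\to\mathbb R$ have such a second derivative, with $q(0)=0$ and $q'(0)=q_0'(0)$. Since $|\sqrt a-\sqrt b|^2\le|a-b|$, we can make $\bar Y_q$ uniformly close to $\bar Y_{q_0}$. The function $q''$ is positive and analytic, has a bounded derivative, and tends to $1$ at $\pm\infty$. Hence $q\to\infty$ and $q'^2/(2q)\to1$ there.

**The kernel.** Fix $\tau'\in(1,\tau)$ and put $\varrho=\sqrt{R^2+2q}$. For large $R$,

$$\varrho'^2=\frac{q'^2}{R^2+2q}<\tau'q''\quad\text{on }\mathbb R.$$

Indeed, outside a compact set independent of $R$, this follows from the limits above. On that compact set it holds once $R$ is large. Define

$$f=\varrho\,(\cos\vartheta,\sin\vartheta),\qquad \vartheta(t)=\int_0^t\frac{\sqrt{\tau'q''-\varrho'^2}}{\varrho}.$$

Then $f$ is analytic, $\frac12|f|^2=q+\frac12R^2$, and $|f'|^2=\tau'q''$. So $f$ is $\tau$-admissible.

**The limit.** As $R\to\infty$, both $\vartheta$ and $\varrho'$ tend to zero uniformly on $I$. Thus $f'\to(0,\sqrt{\tau'q''})$ uniformly on $I$, and $|f(u)-f(w)|^2\to\tau'(\int_u^w\sqrt{q''})^2$. Now let $\tau'\uparrow\tau$ and compare (4) with (5). ∎

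### A.4 Duality

**Lemma 3.** Every $\tau$-admissible $f$ has $\gamma(f)\le\Gamma_\tau$. For each $0<\gamma<\Gamma_\tau$, some real-analytic $\tau$-admissible $f:\mathbb R\to\mathbb R^2$ has $\gamma(f)>\gamma$.

*Proof.* By Lemma 1(a), every $\pi$ feasible in (6) has $\pi(Y_f)\le0$. This gives the first claim.

Let $\gamma<\Gamma_\tau$. Then the open sets $\{\pi:\pi(\bar Y_q)>0\}$, $q\in\mathcal Q$, cover $\mathcal A_\gamma$. Choose a finite subcover, given by $q_1,\dots,q_n$. The compact convex set

$$\{(\pi(\bar Y_{q_l}))_{l\le n}:\pi\in\mathcal A_\gamma\}$$

is disjoint from $(-\infty,0]^n$. Strict separation gives $\alpha_l\ge0$ and $c>0$ with $\sum_l\alpha_l\pi(\bar Y_{q_l})\ge c$ on $\mathcal A_\gamma$.

By Lemma 1(b), the potential $q=\sum\alpha_lq_l$ has $\pi(\bar Y_q)\ge c$ on $\mathcal A_\gamma$. Lemma 2 gives $f$ with $\pi(Y_f)\ge c/2$ there. Hence $\gamma(f)>\gamma$. ∎

## Appendix B. Convergence, Storage Capacity, and Converses

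### B.1 Which Pairs of Memories Occur

The *type* of $(u,w)\in I^d\times I^d$ is the measure $\frac1d\sum_k\delta_{(u_k,w_k)}$. Let $\hat\pi_{ij}$ be the type of $(\psi_i,\psi_j)$, so that $\Delta_{ij}=d\,\hat\pi_{ij}(Y_f)$.

**Lemma 4.** (a) Let $\mathcal C$ be closed and disjoint from $\mathcal A_\gamma$. For large $d$ and $N\le e^{\gamma d}$, the probability that $\hat\pi_{ij}\in\mathcal C$ for some $i\ne j$ is at most $e^{-cd}$.

(b) Let $J(\pi)<\gamma$. There are sets $T_d\subset I^d\times I^d$, invariant under simultaneous permutation of coordinates, on which the type tends uniformly to $\pi$, with the following property. If $N=e^{\gamma d+o(d)}$, the count

$$\mathcal N=\#\{(i,j):i\le N/2<j,\ (\psi_i,\psi_j)\in T_d\}$$

satisfies $\mathcal N/\mathbb E\mathcal N\to1$ in probability.

*Proof.* (a) Each point of $\mathcal C$ has a closed neighborhood on which one fixed term of $J$ exceeds $\gamma+\epsilon$, for some $\epsilon>0$. Finitely many of these neighborhoods cover $\mathcal C$. If the term is the joint entropy, apply Sanov's bound and a union bound over $N^2$ pairs. If it is a marginal entropy, apply Sanov's bound to the compact set of corresponding marginals, and take a union bound over $N$ memories.

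(b) Let $p,p_1,p_2$ be the densities of $\pi,\pi_1,\pi_2$ relative to $P\otimes P,P,P$. Let $H_0,H_1,H_2$ be their relative entropies. Define $T_d$ by two requirements:

- The type is within $\epsilon_d$ of $\pi$.
- The coordinate averages of $\log p,\log p_1,\log p_2$ are within $\epsilon_d$ of $H_0,H_1,H_2$.

By the law of large numbers, $\pi^{\otimes d}(T_d)\to1$ if $\epsilon_d\to0$ slowly enough. A random pair of memories therefore lies in $T_d$ with probability $t=e^{-dH_0+o(d)}$.

If the section $T_u=\{w:(u,w)\in T_d\}$ is nonempty, then

$$e^{d(H_1+\epsilon_d)}\ge\prod_kp_1(u_k)\ge\int_{T_u}\prod_kp(u_k,w_k)\,P^{\otimes d}(dw)\ge e^{d(H_0-\epsilon_d)}P^{\otimes d}(T_u).$$

So every such section has measure at most $te^{dH_1+o(d)}$. The same holds in the other variable, with $H_2$. Only pairs that share an index are dependent, which gives

$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le e^{o(d)}\Big(\frac{e^{dH_0}}{N^2}+\frac{e^{dH_1}+e^{dH_2}}N\Big)\to0.\qquad∎$$

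### B.2 Invariant Cubes and Contraction

Let $M=\sup|f'|^2$, which is finite by (2). Suppose that $\|\varphi-\psi_i\|_2\le r\sqrt d$, as holds on $S_i$. Then $\|\varphi-\psi_i\|_1\le rd$, so

$$|(F(\varphi)-x_i)\cdot(x_j-x_l)|\le2Mrd\quad\text{for all }j,l.\tag{8}$$

For $L$-regular kernels the same bound holds with $M=\tau L$.

**Lemma 5.** Let $f$ be $\tau$-admissible and let $\beta\Delta>\gamma>0$. For large $d$, any $N\le e^{\gamma d}$ memories in $I^d$ with $\min_{i\ne j}\Delta_{ij}\ge\Delta d$ are stored.

*Proof.* **Attention.** By (8), on $S_i$ we have $1-s_i\le Ne^{-\beta(\Delta-2Mr)d}\le e^{-cd}$ when $r$ is small.

**Jacobian.** Write $\Phi(\varphi)_k=\Theta(\varphi_k,y_k(\varphi))$, where

$$\Theta(t,y)=h^{-1}\big(h(t)+\eta f'(t)\cdot(y-f(t))\big),\qquad y_k=\sum_js_jf(\psi_{jk}).$$

We have $\Theta(u,f(u))=u$ and $\partial_t\Theta(u,f(u))=1-\eta|f'(u)|^2/q''(u)$. By (2) and $\eta\tau\le2$, the modulus of this derivative is bounded by a constant less than one. By uniform continuity, for small $r$ there is $\rho'<1$ such that

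$$|\partial_t\Theta(t,y)|\le\rho',\qquad|\partial_y\Theta(t,y)|\le C$$

whenever $u\in I$, $|t-u|\le r$ and $|y-f(u)|\le r$.

On $S_i$, we have $|y_k-f(\psi_{ik})|\le Ce^{-cd}$ and

$$\Big|\frac{\partial y_k}{\partial\varphi_l}\Big|=\beta\big|\operatorname{Cov}_{j\sim s}\big(f(\psi_{jk}),\,f'(\varphi_l)\cdot f(\psi_{jl})\big)\big|\le Ce^{-cd}.$$

Each row of the Jacobian of $\Phi$ thus has absolute sum at most $\rho'+Cde^{-cd}$. For large $d$ this is at most $\rho=(1+\rho')/2$.

**Fixed point.** Since $\|\Phi(\psi_i)-\psi_i\|_\infty\le Ce^{-cd}\le(1-\rho)r$, the cube is invariant. Banach's theorem gives a unique fixed point in it, within $Ce^{-cd}/(1-\rho)$ of $\psi_i$. Decreasing $c$ absorbs the constant. ∎

### B.3 Absence of Fixed Points

A negative margin does not by itself exclude a nearby fixed point, because the forces from many competitors could cancel. We find one direction in which all the dominant competitors pull.

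**Lemma 6.** Let $f$ be real-analytic and $\tau$-admissible, let $\gamma>\gamma(f)$, and let $N=\lceil e^{\gamma d}\rceil$. Then the conclusion of Theorem 1(ii) holds.

*Proof.* **Step 1: A type with negative margin.** The support $\Sigma$ of $P$ has no isolated points. Choose $u\in\Sigma$ with $q'(u)\ne0$. By (4), for $w\in\Sigma\setminus\{u\}$ near $u$, one of $Y_f(u,w)$ and $Y_f(w,u)$ is negative. Hence $\{Y_f<0\}$ has positive $P\otimes P$ measure. So there is a probability measure $\nu$ with $\nu(Y_f)<0$ whose density relative to $P\otimes P$ lies between two positive constants.

Mix a small amount of $\nu$ into the minimizer defining $\gamma(f)$. This gives $\pi$ with

$$J(\pi)<\gamma,\qquad\pi(Y_f)<0,\qquad\operatorname{supp}\pi=\Sigma^2.$$

**Step 2: A test direction.** For $\ell\ge0$, put

$$\Lambda_u(\ell)=\log\int e^{\ell f(u)\cdot f(z)}P(dz),\qquad P_{u,\ell}(dz)=e^{\ell f(u)\cdot f(z)-\Lambda_u(\ell)}P(dz).$$

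Let $\Lambda=\int\Lambda_u\,\pi_1(du)$ and $\mathcal E(\ell)=\ell\Lambda'(\ell)-\Lambda(\ell)$. The function $\mathcal E$ is continuous and nondecreasing, with $\mathcal E(0)=0$. Set

$$\lambda=\sup\{\ell\in[0,\beta]:\mathcal E(\ell)<\gamma\}>0.$$

Either $\lambda=\beta$ or $\mathcal E(\lambda)=\gamma$. In both cases,

$$\Psi:=\frac\beta\lambda\big(\gamma+\Lambda(\lambda)\big)=\gamma-\mathcal E(\lambda)+\beta\Lambda'(\lambda).\tag{9}$$

Define $b(u,w)=f'(u)\cdot(f(w)-f(u))$ and $\bar b(u)=\int b(u,z)P_{u,\lambda}(dz)$. Then $\bar b$ is the derivative of $u\mapsto\Lambda_u(\lambda)/\lambda-q(u)$. This function is analytic on $\mathbb R$. It is at most $C|f(u)|-\frac12|f(u)|^2$, which tends to $-\infty$ as $|u|\to\infty$. So it is nonconstant, and $\bar b$ does not vanish identically on the infinite compact set $\Sigma$.

On the other hand, $b(u,u)=0$, while $b(u,w)\ne0$ for $w\ne u$ near $u$. The continuous functions $b$ and $\bar b$ are therefore linearly independent in $L^2(\pi)$. Inverting their Gram matrix gives a continuous $\chi$ on $I^2$ with

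$$\pi(\chi b)=\pi(\chi\bar b)=1.$$

**Step 3: The other memories.** Take $T_d$ from Lemma 4(b), and condition on $(\psi_i,\psi_j)=(u,w)\in T_d$. For every index $l$, put

$$V_l=x_i\cdot x_l,\qquad R_l=\frac1d\sum_k\chi(u_k,w_k)\,b(u_k,\psi_{lk}).$$

We claim that, for some $c>0$,

$$\sum_{l\ne i,j:\ R_l<1/2}e^{\beta V_l}\le e^{d(\Psi-2c)},\qquad\sum_{l\ne i,j}e^{\beta V_l}\ge e^{d(\Psi-c)}\tag{10}$$

with conditional probability $1-o(1)$, uniformly over $T_d$.

Under the tilted law $\bigotimes_kP_{u_k,\lambda}$, the variable $R_l$ has mean $1+o(1)$. By Hoeffding's inequality, it is below $1/2$ with probability at most $e^{-4cd}$, for some $c>0$. Since $\lambda/\beta\le1$,

$$\mathbb E\Big(\sum_{l\ne i,j:\ R_l<1/2}e^{\beta V_l}\Big)^{\lambda/\beta}\le N\,\mathbb E\big[e^{\lambda V_l};R_l<\tfrac12\big]\le e^{d(\gamma+\Lambda(\lambda)-4c)+o(d)}.$$

Markov's inequality gives the first bound in (10).

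For the second bound, take $0<\ell<\lambda$, so that $\mathcal E(\ell)<\gamma$. Under $\bigotimes_kP_{u_k,\ell}$, the event $|V_l/d-\Lambda'(\ell)|\le\epsilon$ has probability tending to one. Its probability under $P^{\otimes d}$ is therefore at least $e^{-d(\mathcal E(\ell)+\ell\epsilon)-o(d)}$.

For small $\epsilon$, the number of such $l$ is binomial with exponentially large mean. It exceeds half its mean with probability $1-o(1)$. The second sum is then at least

$$\exp\big(d(\gamma-\mathcal E(\ell)+\beta\Lambda'(\ell)-2\beta\epsilon)-o(d)\big).$$

By (9), taking $\ell$ close to $\lambda$ and then $\epsilon$ small proves the claim.

The expected number of pairs counted by $\mathcal N$ that violate (10) is $o(\mathbb E\mathcal N)$. By Markov's inequality and Lemma 4(b), with probability tending to one some pair $(i,j)$ lies in $T_d$ and satisfies (10).

**Step 4: No stationary point.** For this pair, $R_j=1+o(1)$. Also $s_i(\psi_i)\le e^{\beta\Delta_{ij}}$ is exponentially small, because $\pi(Y_f)<0$. Together with (10), this shows that the indices with $R_l<1/2$ have exponentially small total weight at $\psi_i$.

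By (8), on the ball $\|\varphi-\psi_i\|_2\le r\sqrt d$ each weight grows by a factor of at most $e^{2\beta Mrd}$. The $R_l$ are uniformly bounded. Hence, for small $r$ and large $d$,

$$\sum_ls_l(\varphi)R_l\ge\tfrac13\quad\text{throughout the ball}.\tag{11}$$

At a fixed point in the ball, (3) gives $\sum_ls_l(\varphi)b(\varphi_k,\psi_{lk})=0$ for every $k$. Thus $|\sum_ls_l(\varphi)b(u_k,\psi_{lk})|\le C\sqrt r$ whenever $|\varphi_k-u_k|\le\sqrt r$. There are at most $rd$ other coordinates, and on them this quantity is at most $C$. Therefore $\sum_ls_l(\varphi)R_l\le C\sqrt r$, which contradicts (11) for small $r$. ∎

### B.4 Trained Kernels

**Lemma 7.** Theorem 1(iii) holds.

*Proof.* **One type defeats every kernel.** Let $\pi$ minimize (6). It has finite entropy and $P$ is atomless, so it gives no mass to the diagonal. By Lemma 1(a), every coordinate map of every $L$-regular kernel satisfies

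$$\pi(Y_{f_k})\le-c_0,\qquad c_0=\frac{\pi((u-w)^2)}{2L^2}>0.$$

By (4), all these $Y_{f_k}$ are $C$-Lipschitz on $I^2$, with $C$ depending only on $\tau$ and $L$.

**Choosing pairs before the kernel.** Fix $n$, and take $n$ disjoint groups of $\lfloor N/n\rfloor$ memories. By Lemma 4(b), with probability tending to one each group contains a pair in $T_d$. Condition on this event. In group $a$, choose such a pair $(i_a,j_a)$ with lexicographically first indices.

The chosen pairs are independent and identically distributed. Their coordinates are exchangeable, because $T_d$ is permutation invariant. So $(\psi_{i_ak},\psi_{j_ak})$ has a law $\nu_d$ that does not depend on $a$ or $k$. This law is the expected type of a chosen pair, so $d_W(\nu_d,\pi)\to0$.

Let $\hat\nu_k=\frac1n\sum_a\delta_{(\psi_{i_ak},\psi_{j_ak})}$. Partitioning $I^2$ into $K^2$ equal squares gives

$$\mathbb E\,d_W(\hat\nu_k,\nu_d)\le C(1/K+K/\sqrt n),$$

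which is $O(n^{-1/4})$ for $K=\lceil n^{1/4}\rceil$.

**Averaging the margins.** For every $L$-regular kernel,

$$\frac1n\sum_a\Delta_{i_aj_a}=\sum_k\hat\nu_k(Y_{f_k})\le-c_0d+C\sum_kd_W(\hat\nu_k,\pi).$$

The right side does not depend on the kernel. By Markov's inequality, it is at most $-c_0d/2$ except with probability $O(n^{-1/4})+o(1)$.

Since $n$ is arbitrary, with probability tending to one every such kernel has a pair with $\Delta_{ij}\le-c_0d/2$. Taking $r=c_0/(8\tau L)$ in (8) gives $s_i\le e^{-\beta c_0d/4}$ on the ball around $\psi_i$. ∎

### B.5 Optimal Storage Capacity

*Proof of Proposition 1.* If $\gamma<\gamma(f,\beta)$, then $\beta\pi(Y_f)>\gamma$ on $\mathcal A_\gamma$. Choose $\Delta$ with

$$\gamma/\beta<\Delta<\min_{\pi\in\mathcal A_\gamma}\pi(Y_f).$$

Apply Lemma 4(a) to $\{\pi:\pi(Y_f)\le\Delta\}$, and then apply Lemma 5. This proves storage.

Pinsker's inequality gives $\pi(Y_f)\ge v-2B\sqrt{J(\pi)}$. So $J(\pi)\le v^2/(16B^2)$ forces $\pi(Y_f)\ge v/2$, which proves the stated lower bound.

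By definition, $\gamma(f,\beta)\le\gamma(f)$. If $\gamma<\gamma(f)$, then $\min_{\mathcal A_\gamma}\pi(Y_f)>0$, so $\gamma(f,\beta)>\gamma$ for large $\beta$. This proves the limit. The last assertion is Lemma 6. ∎

*Proof of Theorem 1.* For (i), Lemma 3 gives an analytic $f$ with $\gamma(f)>\gamma$. For $A>0$, the kernel $Af$ is still $\tau$-admissible, and $\gamma(Af,\beta)=\gamma(f,A^2\beta)$. This exceeds $\gamma$ for large $A$, so Proposition 1 applies.

Part (ii) follows from $\gamma(f)\le\Gamma_\tau$ and Lemma 6. Part (iii) is Lemma 7. ∎

## Appendix C. Explicit Values and Kernel Comparison

In C.1–C.4, $P$ is uniform, and $\operatorname{Ent}$ denotes differential entropy. Lemmas 8–10 together prove Theorem 2.

### C.1 A Logarithmic Potential

**Lemma 8.** For every $\tau>1$, $e^{2\Gamma_\tau}\ge2.07\,\tau$.

*Proof.* For $0<\theta<1$, take $q(u)=4\tau Q(\theta u)$, where $Q(t)=-\log(1-|t|)-|t|$. Let $\omega(x)=\operatorname{sgn}(x)(1-e^{-|x|})$, and substitute $\theta u=\omega(x)$ and $\theta w=\omega(x+\delta)$. Then $P(du)=e^{-|x|}dx/(2\theta)$.

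Since $Q''(t)=(1-|t|)^{-2}$ and $(Q\circ\omega)'=\omega$,

$$\bar Y_q=2\tau^2\delta^2-4\tau\delta\int_0^1\omega(x+t\delta)\,dt.$$

Convexity gives $|x|+|x+\delta|\ge2\int_0^1|x+t\delta|\,dt$. By Jensen's inequality,

$$e^{-|x|-|x+\delta|-\bar Y_q}\le e^{-2\tau^2\delta^2}\int_0^1e^{-2|x+t\delta|+4\tau\delta\,\omega(x+t\delta)}\,dt.$$

Integrate the right side over $\mathbb R^2$. Shifting $x$ removes $t$, and the integral over $\delta$ is Gaussian. We obtain

$$\iint e^{-\bar Y_q}dP\,dP\le\frac{\sqrt{2\pi}}{8\theta^2\tau}\int e^{-2|x|+2\omega(x)^2}dx=\frac{\sqrt{2\pi}}{4\theta^2\tau}\int_0^1(1-t)e^{2t^2}dt.$$

The last integral equals

$$\sum_{n\ge0}\frac{2^n}{n!\,(2n+1)(2n+2)}<0.77,$$

because the first six terms sum to less than $0.767$ and the tail is below $0.001$. Apply (7), let $\theta\uparrow1$, and use $4/(0.77\sqrt{2\pi})>2.07$. ∎

### C.2 A Dual Certificate

**Lemma 9.** For every $\tau\ge2$, $e^{2\Gamma_\tau}\le3.54\,\tau$.

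*Proof.* Take three independent variables:

- a uniform sign $\varsigma$;
- an exponential variable $A$ of rate $\alpha=3/2$;
- a variable $V$ with triangular density $\frac{16}{81}(\frac94-|t|)_+$.

Put $W=\frac2{5\tau}(1+V)$, $x=A+W_-$ and $y=A+W_+$, where $W_\pm=\max(\pm W,0)$. Let $\pi$ be the law of

$$(u,w)=\varsigma\,(1-e^{-x},\,1-e^{-y}).$$

**Reduction to one inequality.** Both $u$ and $w$ have mean zero. In checking $\pi(\bar Y_q)\le0$, we may therefore assume $q(0)=q'(0)=0$. By reflection, it suffices to prove the inequality conditionally on $\varsigma=1$.

Put $G(T)=q''(1-e^{-T})e^{-2T}\ge0$ and $\zeta(t)=(1-e^{-t})_+$. A change of variables and the Cauchy–Schwarz inequality give

$$q(u)=\int_0^\infty G(T)\zeta(x-T)\,dT,\qquad\Big(\int_u^w\sqrt{q''}\Big)^2\le|W|\int_A^{A+|W|}G.$$

Thus $\bar Y_q(u,w)\le\int_0^\infty G(T)\,\Xi(A-T)\,dT$, where

$$\Xi(t)=\frac\tau2|W|\,\mathbf 1_{\{-|W|<t<0\}}-\operatorname{sgn}(W)\big[\zeta(t+|W|)-\zeta(t)\big].$$

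For $t<0$ we have $\Xi(t)\ge0$, since $\tau\ge2$ and $\zeta(t+|W|)\le(t+|W|)_+$. Extending the integral from $t>-T$ to all of $\mathbb R$ therefore gives

$$\mathbb E\,\Xi(A-T)\le e^{-\alpha T}\,\mathbb E\int_{\mathbb R}\alpha e^{-\alpha t}\Xi(t)\,dt=e^{-\alpha T}\,\mathbb E\Big[(e^{\alpha|W|}-1)\Big(\frac\tau2|W|-\frac25\operatorname{sgn}W\Big)\Big].$$

**Feasibility.** The last expectation is a positive multiple of $\mathbb E[g(\alpha|W|)(V^2-1)]$, where $g(t)=(e^t-1)/t\ge1$ is increasing. We have $\alpha|W|\le0.3|1+V|$. So $g\le g(0.975)<1.70$ on $\{V>1\}$, and $g\le g(0.375)<1.22$ on $\{V<-1\}$.

Direct integration gives $\mathbb E(1-V^2)_+=40/81$ and $\mathbb EV^2=27/32$. Consequently,

$$\mathbb E[V^2-1;\,V>1]=\mathbb E[V^2-1;\,V<-1]=\tfrac12\big(\tfrac{40}{81}-\tfrac5{32}\big)<0.169.$$

Since $(1.70+1.22)(0.169)<40/81$, the expectation is negative. Hence $\pi$ is feasible in (6).

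**Entropy.** In the coordinates $(\varsigma,x,y)$, the measure $\pi$ has density $\frac12\alpha e^{-\alpha A}p_W(W)$, where $p_W$ is the density of $W$. The measure $P\otimes P$ has density $\frac14e^{-x-y}$. Also,

$$\operatorname{Ent}(W)=\tfrac12+\log\tfrac9{10\tau},\qquad\mathbb E|W|\le\tfrac15\big(1+2\,\mathbb E(V-1)_+\big)<0.226.$$

It follows that

$$H(\pi|P\otimes P)=\log(2\alpha)-1+\frac2\alpha+\mathbb E|W|-\operatorname{Ent}(W)<\log\frac{10\tau}3+0.0594<\log(3.54\,\tau).$$

Conditioning on $W$ and using convexity, each marginal entropy is at most $\log\alpha-1+1/\alpha+\mathbb E|W|<0.3$. So $J(\pi)\le\frac12\log(3.54\,\tau)$. ∎

### C.3 The Sharp Constant

**Lemma 10.** Let $a=\mathbb E(3+Z^2)^{-1}$. Then $e^{2\Gamma_\tau}/\tau\to8a$ as $\tau\to\infty$.

*Proof.* **Coordinates.** Put

$$\sigma(z)=\frac{e^{-z^2/2}}{a\sqrt{2\pi}\,(3+z^2)},\qquad u(z)=2\int_0^z\sigma-z\sigma(z).$$

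Then $\int_{\mathbb R}\sigma=1$ and

$$\frac{du}{dz}=\sigma-z\frac{d\sigma}{dz}=\sigma\,\frac{(3+z^2)^2-6}{3+z^2}\asymp\sigma\,(1+z^2).$$

So $u$ maps $\mathbb R$ increasingly onto $(-1,1)$. From now on, $z$ and $\sigma$ are functions of $u$, and primes denote derivatives in $u$.

Gaussian integration by parts, applied to $z/(3+z^2)^2$, gives $\mathbb E(3+Z^2)^{-3}=a/12$. Therefore $p(u)=2/(3+z^2)$ satisfies

$$\int p\,du=\frac2a\Big(a-\frac a2\Big)=1,\qquad\int z^2p\,du=4-3=1,\qquad\frac p\sigma=2a\sqrt{2\pi}\,e^{z^2/2}.\tag{12}$$

**Lower bound.** Define $Q$ by $Q'=z/\sigma$, so that $Q''=\sigma^{-2}$. Take $q(u)=\tau Q(\theta u)$ with $0<\theta<1$. Substitute $t=\theta u$ and $\theta w=t+\delta/\tau$. As $\tau\to\infty$,

$$\bar Y_q\to\frac{\delta^2}{2\sigma(t)^2}-\frac{\delta z(t)}{\sigma(t)}.$$

Moreover $\bar Y_q\ge c\delta^2-C|\delta|$, with constants depending only on $\theta$. Dominated convergence and (12) give

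$$\tau\iint e^{-\bar Y_q}dP\,dP\to\frac1{4\theta^2}\int_{-\theta}^\theta\sqrt{2\pi}\,\sigma e^{z^2/2}\,dt\le\frac1{8a\theta^2}.$$

Apply (7) and let $\theta\uparrow1$. This shows $\liminf e^{2\Gamma_\tau}/\tau\ge8a$.

**A certificate.** Fix a bounded random variable $\xi$ with mean zero, variance one and finite differential entropy. Set

$$V_\xi=\sigma\,(z+\xi),\qquad\bar\sigma=\sigma\sqrt{1+z^2},\qquad K=\tfrac12p\,\bar\sigma^2.$$

Differentiating, with $d\log\sigma/dz=-z-2z/(3+z^2)$, gives

$$K'=-pz\sigma,\qquad|V_\xi|\le C\bar\sigma,\qquad|V_\xi'|+|\bar\sigma'|\le C,\qquad|(\log p)'|\le C/\bar\sigma.\tag{13}$$

Both $\bar\sigma$ and $K$ vanish at $\pm1$.

Draw $u$ with density $p$, independently of $\xi$. Put $\delta=\epsilon V_\xi(u)$ and $w=u+\delta$, and let $\pi$ be the law of $(u,w)$. For small $\epsilon>0$ and $t\in[0,1]$, the map $u\mapsto\tilde u=u+t\epsilon V_\xi(u)$ is a bijection of $(-1,1)$ with derivative $1+O(\epsilon)$. In particular, $w\in I$.

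**Feasibility.** For $q\in\mathcal Q$, the Cauchy–Schwarz inequality and convexity give

$$\bar Y_q(u,w)\le\frac\tau2\delta^2\int_0^1q''(u+t\delta)\,dt-\delta q'(u).$$

Integration by parts gives $\mathbb E[\delta q'(u)]=\epsilon\int Kq''$.

By (13), between $u$ and $\tilde u$ the functions $\bar\sigma$ and $p$ change by a factor $1+O(\epsilon)$, and $V_\xi$ changes by $O(\epsilon\bar\sigma)$. Hence

$$(pV_\xi^2)(u)\,du\le(pV_\xi^2+C\epsilon K)(\tilde u)\,d\tilde u.$$

Since $\mathbb E_\xi[pV_\xi^2]=2K$, there is a constant $C_1$, independent of $q$, $\epsilon$ and $\tau$, with

$$\pi(\bar Y_q)\le\epsilon\big(\tau\epsilon(1+C_1\epsilon)-1\big)\int Kq''.$$

For $\epsilon=1/(\tau+C_1)$ we have $\tau\epsilon(1+C_1\epsilon)=1-C_1^2\epsilon^2\le1$. Thus $\pi$ is feasible for large $\tau$.

**Entropy.** By (12),

$$H(\pi|P\otimes P)=\log4+\mathbb E\log\frac p{\epsilon\sigma}-\operatorname{Ent}(\xi)=\log\frac{8a}\epsilon+\tfrac12\log(2\pi e)-\operatorname{Ent}(\xi).$$

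Since $p\le2/3$, both marginals have Lebesgue density at most one for small $\epsilon$. Their relative entropies are therefore at most $\log2$. Truncated and rescaled normal variables make $\operatorname{Ent}(\xi)$ arbitrarily close to $\frac12\log(2\pi e)$. Hence $\limsup e^{2\Gamma_\tau}/\tau\le8a$. ∎

### C.4 The Linear Kernel and S-Hop

*Proof of Proposition 2.* **Linear kernel.** Here $Y_f=u(u-w)$. Let $w,w'$ be independent and uniform, and put $u=(w+w')/2$. Then $\mathbb E[w\,|\,u]=u$, so $\mathbb EY_f=0$. The joint relative entropy is $\log2$, and the marginal entropies are $\log2-\frac12$ and $0$. Hence $\gamma(f)\le\frac12\log2$.

For the lower bound, $\sinh(t)/t\le e^{t^2/6}$ gives

$$\iint e^{-3Y_f}dP\,dP\le\int_0^1e^{-3u^2/2}du\le1-\tfrac12+\tfrac9{40}=0.725.$$

By (7), $\gamma(f)\ge-\frac12\log0.725>0.16$.

**S-Hop.** Here $q=u^2+\frac12\tanh u+1$. The variables $u^2$ and $\tanh u$ are uncorrelated, with variances $4/45$ and $1-\tanh1$. So $\operatorname{Var}q>0.148$. The two radicands are at least $3/4$ and $1$. The Lipschitz bound for the square root therefore gives

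$$v=\tfrac12\mathbb E|f(u)-f(w)|^2\le\tfrac13\big(\tfrac4{45}+1-\tanh1\big)+\tfrac1{45}<0.132,$$

where $u,w$ are independent and uniform.

Put $\theta=v/(2\operatorname{Var}q)<0.45$. Let $\pi$ have density $1+\theta(q(w)-q(u))$ relative to $P\otimes P$. This density is positive because $7/8\le q\le5/2$ on $I$. By (4) and symmetry, $\pi(Y_f)=v-2\theta\operatorname{Var}q=0$. Bounding each relative entropy by the chi-square divergence yields

$$\gamma(f)\le J(\pi)\le\theta^2\operatorname{Var}q=\frac{v^2}{4\operatorname{Var}q}<0.03.\qquad∎$$

### C.5 Finite Alphabets

*Proof of Theorem 3.* Write $\mathcal X=\{a_1<\dots<a_n\}$, where we may assume $n\ge2$. For $j\ge2$, let $q_j\in\mathcal Q$ satisfy $q_j(-1)=q_j'(-1)=0$ and

$$q_j''(t)=(a_j-t)^{-2}\,\mathbf 1\big\{a_{j-1}\le t\le a_j-e^{-2}(a_j-a_{j-1})\big\}.$$

Then $q_j=0$ on $[-1,a_{j-1}]$, $\int\sqrt{q_j''}=2$, and $q_j(a_j)=2$. For a pair of distinct letters whose larger member is $a_j$, it follows that $\bar Y_{q_j}=2\tau\pm2>0$. For that pair, $\bar Y_{q_l}=0$ when $l>j$.

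Choose $\alpha_2,\dots,\alpha_n>0$ in order, each large enough to outweigh the preceding terms. By Lemma 1(b), the potential $q=\sum\alpha_jq_j$ has $\bar Y_q>0$ on all pairs of distinct letters. Lemma 2 gives an analytic $\tau$-admissible $f$ with $Y_f\ge y_0>0$ on these pairs.

Rescaling $f$ makes $y_0$ as large as desired, so we may assume $\beta y_0\delta_0>\log n$. Since $Y_f(u,u)=0$, every margin is at least $y_0\delta_0d$. Lemma 5, applied with $\gamma=\log n$ and $\Delta=y_0\delta_0$, completes the proof. ∎
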